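# A short convergence proof for the modified proximal point algorithm in Hadamard spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chang, Wang, Wen and Zhang proved strong convergence of an implicit viscosity proximal point algorithm for a proper, convex and lower semicontinuous function that attains its minimum on a Hadamard space. We derive their theorem from a single one-step estimate, obtained by applying the resolvent inequality twice and the CAT(0) inequality once. The proof needs only that the viscosity weights satisfy $\alpha_n\to0$ and $\sum\alpha_n=\infty$, so their third condition can be dropped. A separate variant of the argument covers nonexpansive mappings with a fixed point, provided also that $\limsup\alpha_{n+1}/\alpha_n\le1$.

**MSC:** 47H09; 47J25

**Keywords:** Hadamard space; Moreau–Yosida resolvent; Proximal point algorithm; Implicit viscosity rule; Strong convergence

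## 1 Introduction

Let $C$ be a nonempty closed convex subset of a Hadamard space $(X,d)$, and let $f:C\to(-\infty,\infty]$ be a proper, convex and lower semicontinuous function that attains its minimum. Proximal methods look for a minimizer by means of the resolvents

$$J_\lambda x=\operatorname*{argmin}_{y\in C}\Big(f(y)+\frac1{2\lambda}d^2(x,y)\Big),\qquad\lambda>0.\tag{1.1}$$

The proximal point algorithm $x_{n+1}=J_{\lambda_n}x_n$ goes back to Martinet [1] and Rockafellar [2]. Güler [3] showed that it can fail to converge strongly even in Hilbert space. Kamimura and Takahashi [4] and Xu [5] obtained strong convergence by pulling each iterate towards an anchor point, as in Halpern's iteration [6].

In 2013, Bačák [7] carried the proximal point algorithm over to Hadamard spaces, and in 2015 Cholamjiak [8] studied an anchored version there. In 2016, Kimura and Kohsaka [9, Theorem 5.4] proved that $x_{n+1}=\alpha_nu\oplus(1-\alpha_n)J_{\lambda_n}x_n$ converges strongly when $\inf\lambda_n>0$ and

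$$\text{(a)}\ \ \lim_{n\to\infty}\alpha_n=0,\qquad\qquad\text{(b)}\ \ \sum_{n}\alpha_n=\infty.$$

In 2018, Chang, Wang, Wen and Zhang [10, Theorem 3.1] considered the implicit scheme

$$x_{n+1}=\alpha_n\phi(x_n)\oplus(1-\alpha_n)J_r\big(\beta_nx_n\oplus(1-\beta_n)x_{n+1}\big),\tag{1.2}$$

where $\phi$ is a contraction and the $\beta_n\in[0,1]$ are arbitrary. They proved strong convergence under (a), (b) and

$$\text{(c)}\ \ \lim_{n\to\infty}\frac{|\alpha_n-\alpha_{n-1}|}{\alpha_n^2}=0.$$

Their proof introduces a second sequence $z_n=\alpha_n\phi(z_n)\oplus(1-\alpha_n)J_rz_n$ and quotes its strong convergence from [11]. It then estimates $d(z_n,z_{n-1})$, and uses (c) and Xu's lemma on recursive inequalities [5] to show that $x_{n+1}$ follows $z_n$.

Later, Sipoş [12], adapting Aoyama and Toyoda [13], treated the explicit anchored scheme for abstract families of resolvents under (a), (b) and $\inf\lambda_n>0$. That proof combines a Browder-type convergence theorem, asymptotic regularity, an upper-limit lemma, Maingé's subsequence lemma [14] and Xu's lemma.

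In this paper we prove the theorem of [10] directly. Let $p$ be the expected limit, $k$ the contraction constant of $\phi$, and $c=(1-k)/2$. We show that for each $\varepsilon>0$ and all large $n$,

$$d(x_{n+1},p)\le(1-c\alpha_n)\max\{\varepsilon,\,d(x_n,p)\}.$$

Convergence then follows at once from (b). The proof has no boundedness step, no second sequence to follow, no asymptotic regularity and no subsequences. It uses neither Xu's nor Maingé's lemma, and it does not need (c). The two known resolvent lemmas on which it rests are proved in a few lines each.

Several ingredients are borrowed. Freezing the anchor at $\phi(p)$ is Suzuki's idea [15]. Testing against one point of a regularization path close to the limit is a standard device; see [16] and [12, Lemma 3.3]. Weighing the values of $f$ against a slowly vanishing term is familiar from hierarchical minimization [17]. The simplification comes from expressing the error of that test through the value of $f$, so that the proximal step absorbs it within the same iteration.

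## 2 Preliminaries and lemmas

A *Hadamard space* is a complete geodesic metric space in which

$$d^2(tx\oplus(1-t)y,z)\le t\,d^2(x,z)+(1-t)\,d^2(y,z)-t(1-t)\,d^2(x,y)\tag{2.1}$$

for all points $x,y,z$ and all $t\in[0,1]$. Here $tx\oplus(1-t)y$ is the point of the geodesic $[x,y]$ at distance $(1-t)d(x,y)$ from $x$. A nonempty closed convex subset is again a Hadamard space.

We use three basic facts. First, the metric is convex [18]:

$$d\big(tx\oplus(1-t)y,\ tx'\oplus(1-t)y'\big)\le t\,d(x,x')+(1-t)\,d(y,y').\tag{2.2}$$

Second, the quasi-linearization satisfies the Cauchy–Schwarz inequality [19]:

$$\langle\overrightarrow{xx'},\overrightarrow{zz'}\rangle:=\tfrac12\big(d^2(x,z')+d^2(x',z)-d^2(x,z)-d^2(x',z')\big)\le d(x,x')\,d(z,z').\tag{2.3}$$

Third, the minimizer in (1.1) exists and is unique for every proper, convex and lower semicontinuous $f$ [18, Section 2.2].

The next two lemmas are known (see [18, Section 2.2]). In both, $C$ and $f$ are as in the Introduction, and $F$ is the nonempty closed convex set $\operatorname{argmin}_Cf$.

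**Lemma 2.1** *For $x,y\in C$, $\lambda>0$ and $z=J_\lambda x$,*

$$d^2(x,z)+d^2(z,y)+2\lambda f(z)\le d^2(x,y)+2\lambda f(y).\tag{2.4}$$

*Consequently, $J_\lambda$ is nonexpansive and $\operatorname{Fix}(J_\lambda)=F$.*

*Proof* The point $z$ minimizes $G=d^2(x,\cdot)+2\lambda f$. By (2.1), for $0<t<1$,

$$G(z)\le G(ty\oplus(1-t)z)\le tG(y)+(1-t)G(z)-t(1-t)d^2(y,z).$$

Subtract $(1-t)G(z)$, divide by $t$ and let $t\to0$ to get (2.4).

If $z'=J_\lambda x'$, adding (2.4) for the pairs $(x,z')$ and $(x',z)$ gives $d^2(z,z')\le\langle\overrightarrow{xx'},\overrightarrow{zz'}\rangle$. Hence $d(z,z')\le d(x,x')$ by (2.3). If $z=x$, then (2.4) says that $f(x)\le f(y)$ for all $y$. Conversely, every minimizer is fixed, by (1.1). □

The metric projection $P_K$ onto a nonempty closed convex set $K\subset C$ is the resolvent of the function equal to $0$ on $K$ and $\infty$ elsewhere. Thus $P_K$ is nonexpansive, and for $p=P_Ku$ inequality (2.4) reads

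$$\langle\overrightarrow{pu},\overrightarrow{xp}\rangle\ge0,\qquad x\in K.\tag{2.5}$$

**Lemma 2.2** *For every $u\in C$, $J_\lambda u\to P_Fu$ as $\lambda\to\infty$.*

*Proof* We may assume that $\min f=0$. Put $q_\lambda=J_\lambda u$ and $e_\lambda=d^2(u,q_\lambda)+2\lambda f(q_\lambda)$. By (2.4),

$$e_\lambda\le d^2(u,P_Fu)\qquad\text{and}\qquad d^2(q_\lambda,q_\mu)\le e_\mu-e_\lambda\quad(\lambda\le\mu).$$

So $e_\lambda$ is bounded and nondecreasing, and $q_\lambda$ is Cauchy as $\lambda\to\infty$. Its limit $q$ satisfies $f(q)\le\liminf e_\lambda/(2\lambda)=0$ and $d(u,q)\le d(u,P_Fu)$. Hence $q=P_Fu$. □

## 3 The main results

The following is [10, Theorem 3.1] without condition (c).

**Theorem 3.1** *Let $C$ be a nonempty closed convex subset of a Hadamard space, let $r>0$, and let $f:C\to(-\infty,\infty]$ be proper, convex and lower semicontinuous with $F=\operatorname{Fix}(J_r)\ne\emptyset$. Let $\phi:C\to C$ be a contraction with constant $k\in[0,1)$. Suppose that $\beta_n\in[0,1]$ and that $\alpha_n\in(0,1)$ satisfies* (a) *and* (b).

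*Then, for each $x_0\in C$, (1.2) defines a unique sequence $\{x_n\}$, and this sequence converges strongly to the unique point $p$ with $p=P_F\phi(p)$. The point $p$ minimizes $f$ and satisfies*

$$\langle\overrightarrow{p\,\phi(p)},\overrightarrow{xp}\rangle\ge0,\qquad x\in F.\tag{3.1}$$

*Proof* There are three steps.

*Step 1. The sequence and the point $p$.* By (2.2) and Lemma 2.1, the right side of (1.2) is a $(1-\alpha_n)$-contraction in the variable $x_{n+1}$, and $P_F\phi$ is a $k$-contraction. Banach's theorem therefore gives both $x_{n+1}$ and $p$. The point $p$ minimizes $f$ by Lemma 2.1, and (3.1) is (2.5).

Subtracting a constant from $f$, assume that $f(p)=0$, so that $f\ge0$. Put

$$u=\phi(p),\qquad D=d(u,p),\qquad a_n=d(x_n,p),\qquad c=\frac{1-k}2.$$

*Step 2. The one-step estimate.* Fix $\varepsilon>0$. By Lemma 2.2, we can fix $\lambda$ such that $q=J_\lambda u$ and $\eta=d(q,p)$ satisfy $2\eta(D+\varepsilon)\le c\varepsilon^2$. By (a), there is $N$ such that for every $n\ge N$ the number $t=\alpha_n$ satisfies

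$$t\lambda\le(1-t)r,\qquad tD^2\le(1-t)c\varepsilon^2.\tag{3.2}$$

For such an $n$, write

$$m=\max\{\varepsilon,a_n,a_{n+1}\},\qquad w=\beta_nx_n\oplus(1-\beta_n)x_{n+1},\qquad y=J_rw,\qquad v=tu\oplus(1-t)y.$$

We have $d(w,p)\le m$ by (2.2), and $2\eta(D+m)\le cm^2$ because $m\ge\varepsilon$. Inequality (2.4) for $y=J_rw$, tested at $p$, gives

$$d^2(y,p)+2rf(y)\le m^2.\tag{3.3}$$

In particular $d(y,p)\le m$. The triangle inequality gives $d^2(x,q)\ge d^2(x,p)-2\eta\,d(x,p)$ for every $x$. So (2.4) for $q=J_\lambda u$, tested at $y$, gives

$$d^2(u,y)+2\lambda f(y)\ \ge\ d^2(u,q)+d^2(y,q)\ \ge\ D^2+d^2(y,p)-cm^2.\tag{3.4}$$

Now apply (2.1), (3.4), (3.2) and (3.3), in this order:

$$\begin{aligned}
d^2(v,p)&\le tD^2+(1-t)d^2(y,p)-t(1-t)d^2(u,y)\\
&\le t^2D^2+(1-t)^2d^2(y,p)+t(1-t)\big(2\lambda f(y)+cm^2\big)\\
&\le(1-t)^2\big(d^2(y,p)+2rf(y)\big)+2t(1-t)cm^2\\
&\le(1-t+ct)^2m^2.
\end{aligned}$$

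By (2.2), $d(x_{n+1},v)\le t\,d(\phi(x_n),\phi(p))\le tkm$. Therefore

$$a_{n+1}\le tkm+(1-t+ct)m=(1-ct)m.$$

*Step 3. Conclusion.* The last inequality shows that $a_{n+1}<m$, so $m=\max\{\varepsilon,a_n\}$. Thus

$$a_{n+1}\le(1-c\alpha_n)\max\{\varepsilon,a_n\},\qquad n\ge N.\tag{3.5}$$

By induction, $a_n\le\max\{\varepsilon,\ a_N\prod_{j=N}^{n-1}(1-c\alpha_j)\}$ for $n\ge N$. The product tends to $0$ by (b), so $a_n\le\varepsilon$ for all large $n$. □

**Remark** The weights $\alpha_n=1/(n+2)$, which violate (c), are now allowed. Moreover, the only requirement on $r$ in the proof is (3.2). The theorem therefore remains true when $J_r$ in (1.2) is replaced by $J_{r_n}$, where $r_n>0$ and $\alpha_n/r_n\to0$.

Chang et al. also state a version for nonexpansive mappings under (a)–(c) [10, Theorem 3.2]. It is not needed for Theorem 3.1, but the same method recovers it, with a difference of squared distances in the role of $f(y)$. Since (c) implies $\alpha_{n+1}/\alpha_n\to1$, the next statement contains theirs.

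**Theorem 3.2** *Let $C$, $\phi$, $\alpha_n$ and $\beta_n$ be as in Theorem 3.1, and assume in addition that*

$$\text{(c}'\text{)}\quad\limsup_{n\to\infty}\frac{\alpha_{n+1}}{\alpha_n}\le1.$$

*Let $T:C\to C$ be nonexpansive with $F=\operatorname{Fix}(T)\neq\emptyset$. Then, for each $x_0\in C$, the sequence defined by (1.2) with $T$ in place of $J_r$ converges strongly to the unique point $p=P_F\phi(p)$, and (3.1) holds.*

*Proof* The fixed point set of a nonexpansive mapping is closed and convex [18]. So Step 1 above gives $\{x_n\}$, $p$ and (3.1). Define $u,D,a_n,c,t,w,y,v$ as before, now with $y=Tw$. By (2.2),

$$a_{n+1}\le tD+(1-(1-k)t)\max\{a_n,a_{n+1}\}.$$

Hence $a_{n+1}\le\max\{a_n,D/(1-k)\}$, and the points $x_n,\phi(x_n),w,y,v$ stay in a bounded set.

*Step 1. Substitutes for the two lemmas.* For $s\in(0,1)$, Banach's theorem gives a point $q_s=su\oplus(1-s)Tq_s$. Apply (2.1) to $d^2(q_s,Tx)$, and use $d(Tq_s,Tx)\le d(q_s,x)$ and $d^2(u,q_s)\le(1-s)d^2(u,Tq_s)$. With $\lambda=(1-s)/s$, this gives

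$$d^2(u,q_s)+d^2(q_s,Tx)\le d^2(u,Tx)+\lambda\big(d^2(q_s,x)-d^2(q_s,Tx)\big),\qquad x\in C.\tag{3.6}$$

We deduce the known fact that $q_s\to p$ as $s\to0$ (cf. [6] and [12, Theorem 2.2]). Taking $x=p$ gives $d(u,q_s)\le D$, and so $d(q_s,Tq_s)\le D/\lambda\to0$. Put $L=\limsup_{s\to0}d^2(u,q_s)$. Taking $x=q_\sigma$ and letting $\sigma\to0$ gives

$$\limsup_{\sigma\to0}d^2(q_s,q_\sigma)\le L-d^2(u,q_s).$$

The right side is arbitrarily small for suitable $s$, so $q_\sigma$ is Cauchy as $\sigma\to0$. Its limit is a fixed point within distance $D$ of $u$, and hence equals $p$.

*Step 2. The one-step estimate.* Fix $\varepsilon>0$. By (3.6) and boundedness, we can fix $q=q_s$ so close to $p$ that, for all $n$,

$$D^2+d^2(y,p)-d^2(u,y)\le c\varepsilon+\lambda\big(d^2(w,q)-d^2(y,q)\big).\tag{3.7}$$

Put

$$\Phi_n=d^2(\cdot,p)+\alpha_n\lambda\,d^2(\cdot,q),\qquad A_n=\Phi_n(x_n),\qquad M=\max\{\varepsilon,A_n,\Phi_n(x_{n+1})\}.$$

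Since $\Phi_n$ is convex, $\Phi_n(w)\le M$. Insert (3.7) into (2.1), and use $d(y,p)\le d(w,p)$ and $d(y,x_{n+1})=O(t)$. With implied constants independent of $n$, we obtain

$$d^2(v,p)+t\lambda\,d^2(x_{n+1},q)\le(1-t)^2\Phi_n(w)+ct\varepsilon+O(t^2).$$

Also $a_{n+1}^2\le d^2(v,p)+2a_{n+1}d(x_{n+1},v)\le d^2(v,p)+2ktM$. Hence, for large $n$,

$$\Phi_n(x_{n+1})\le(1-3ct)M+O(t^2)\le(1-2ct)M,$$

and so $M=\max\{\varepsilon,A_n\}$. By (c′), for large $n$,

$$A_{n+1}-\Phi_n(x_{n+1})=(\alpha_{n+1}-\alpha_n)\lambda\,d^2(x_{n+1},q)\le ct\varepsilon.$$

Thus (3.5) holds for large $n$ with $A_n$ in place of $a_n$. As before, $a_n^2\le A_n\le\varepsilon$ for all large $n$. □

## 4 Applications

The results of [10, Section 4] on inclusion problems now hold under weaker conditions on the weights.

**Theorem 4.1** *Let $B$ be a maximal monotone operator on a real Hilbert space $H$ with $F=B^{-1}(0)\ne\emptyset$. Let $r>0$, let $\phi:H\to H$ be a contraction, let $\beta_n\in[0,1]$, and let $\alpha_n\in(0,1)$ satisfy* (a) *and* (b). *Assume either that $B=\partial f$ for a proper, convex and lower semicontinuous $f$, or that* (c′) *holds. Then, for each $x_0\in H$, the sequence*

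$$x_{n+1}=\alpha_n\phi(x_n)+(1-\alpha_n)(I+rB)^{-1}\big(\beta_nx_n+(1-\beta_n)x_{n+1}\big)$$

*converges in norm to the zero $p$ of $B$ determined by $p=P_F\phi(p)$.*

*Proof* The mapping $(I+rB)^{-1}$ is nonexpansive on $H$, its fixed point set is $F$, and it equals $J_r$ when $B=\partial f$ [2]. Apply Theorem 3.1 in the first case and Theorem 3.2 in the second. □
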